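# Seed Recovery on Regular Graphs with Uniform Conformity α: An Ω(α)-Approximation and Matching NP-Hardness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The opinions expressed in a social network may originate from a few users. Seed recovery asks for the $k$ users whose innate opinions best explain an observed Friedkin-Johnsen equilibrium, as measured by the $R^2$ objective. For undirected regular graphs in which every user has conformity parameter $\alpha$, Das, Gollapudi, Khan and Paes Leme proved that Forward Regression has approximation ratio $1-e^{-\alpha^2/4}$. In this paper, we determine the optimal order of the ratio in that setting. We give a polynomial-time algorithm with ratio $1-e^{-\alpha/(4-3\alpha)}$, and we show that ratio $C\alpha$ is unattainable for an absolute constant $C$ unless P = NP. The algorithm selects one or two users at a time, and its analysis rests on Foster's theorem for electrical networks. A guarantee linear in $\min_i\alpha_i$ also holds for unequal parameters on any undirected or strongly connected graph, provided that errors are weighted by a positive stationary distribution of the graph's random walk.

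## 1. INTRODUCTION

What a user says in a social network reflects both her own beliefs and those of the people she listens to. A small group of users can therefore leave a trace on the opinions of the whole network. Finding such a group from a snapshot of opinions is useful, for instance, in detecting a marketing campaign.

Das, Gollapudi, Khan and Paes Leme [3] formalized this task as SeedRecovery, a sparse regression problem in the model of Friedkin and Johnsen [9]. In this model each user gives weight $\alpha$ to her innate opinion and weight $1-\alpha$ to her neighbors. Their approximation guarantee, for undirected regular graphs, is of order $\alpha^2$. Small $\alpha$ is the regime in which opinions travel far and seeds are hard to locate. This leads to the question: *How well can seeds be recovered in polynomial time when users are highly conforming?*

The quadratic loss comes from cancellation. Two nearby seeds with opposite opinions can explain a pattern that neither explains alone. For a general matrix, such a cancellation may involve many columns. We show that for Friedkin-Johnsen matrices, examining pairs of columns recovers a full factor of $\alpha$.

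### Contributions of this study

- **Algorithm.** For undirected regular graphs with uniform $\alpha$, we obtain ratio $1-e^{-\alpha/(4-3\alpha)}$ in polynomial time, for every $k$ (Theorem 2). A new algorithm is needed, since the ratio of Forward Regression can be as low as $\alpha^2$ (Proposition 1).
- **Hardness.** In the same setting, for every fixed small rational $\alpha$, it is NP-hard to distinguish an optimal $R^2$ of $\Omega(1)$ from one of $O(\alpha)$ (Theorem 4). The best polynomial-time ratio is thus $\Theta(\alpha)$ unless P = NP.
- **General networks.** Theorem 2 allows unequal parameters $\alpha_i\in[\alpha,1)$. It gives ratio $\Omega(\alpha)$ on undirected and on strongly connected graphs when errors are weighted by a positive stationary distribution. For unweighted errors on undirected graphs it gives $\Omega(\alpha\, d_{\min}/d_{\max})$. For fixed rational $\alpha\le 1/2$, this linear dependence on the degree ratio is necessary unless P = NP (Theorem 5).

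## 2. RELATED WORK

The closest work is [3], which applies the spectral analysis of Forward Regression due to Das and Kempe [4]. That analysis was extended to other objectives and to other selection rules by Elenberg et al. [6]. On regular graphs, the Gram matrix of SeedRecovery can have condition number $\kappa=(2-\alpha)^2/\alpha^2$, and these methods give worst-case ratios of order $1/\kappa$. We know of no earlier guarantee of larger order. Oblivious selection [4] has a guarantee of the form $1/\kappa$, which exceeds ours when $\alpha$ is above roughly $0.73$. One can always return the better of the two sets.

When more than $k$ columns may be used, Axiotis and Sviridenko [1] match the best $k$-sparse error, up to an additive term, with $O(k\kappa)$ columns. Lin, Mirrokni and Woodruff [12] showed that the exponent of $\kappa$ cannot be reduced for general matrices, under a form of the Small-Set Expansion Hypothesis. Our algorithm uses the network structure to lose only a factor of order $1/\alpha$, the square root of the worst-case $\kappa$.

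Several other selection problems for inverse Laplacians are submodular, including opinion maximization [10] and the trace objective of Fornace and Lindsey [7]. SeedRecovery is not. Sparse approximation by columns of a Laplacian pseudoinverse also appears in signal processing [16].

Our proofs use several existing tools. Lemma 2 is a form of Foster's theorem [8] for a Schur complement. Yalamanchili and Bhaskara [17] use the same combination for a graph augmentation problem. Schur complements and symmetrizations of Eulerian Laplacians are standard in work on directed Laplacian solvers [2]. Greedy selection by gain per unit cost, started from all small sets, follows Khuller, Moss and Naor [11]. Enforcing equality of variables with an expander goes back to Papadimitriou and Yannakakis [14].

## 3. OPINION MODEL

Let $G=(V,E)$ be a possibly directed graph on $n$ nodes, with adjacency matrix $\mathbf A$ and positive out-degrees $d_i$. We write $\mathtt{dg}(x)$ for the diagonal matrix with diagonal $x$, and put $\mathbf P=\mathtt{dg}(d)^{-1}\mathbf A$. Node $i$ has a parameter $\alpha_i\in(0,1)$. Let $\mathbf\Lambda=\mathtt{dg}(\alpha_1,\dots,\alpha_n)$ and $\alpha=\min_i\alpha_i$. The Friedkin-Johnsen equilibrium is obtained by multiplying the innate opinions by
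$$\mathbf F=(\mathbf I-(\mathbf I-\mathbf\Lambda)\mathbf P)^{-1}\mathbf\Lambda .$$

Fix weights $w_i>0$. Let $\langle u,v\rangle=\sum_i w_iu_iv_i$, with norm $\|\cdot\|$. For $S\subseteq V$, let $\mathcal E_S$ be the span of the columns of $\mathbf F$ indexed by $S$, and let $\Pi_S$ be the orthogonal projection onto it. Given expressed opinions $y\ne0$ and $1\le k\le n$, SeedRecovery asks to maximize
$$f(S)=\frac{\|\Pi_Sy\|^2}{\|y\|^2}=\max_{0\neq u\in\mathcal E_S}\frac{\langle y,u\rangle^2}{\|y\|^2\|u\|^2}$$
over $|S|=k$. The function $f$ is monotone and $f(\emptyset)=0$. We denote the optimum by OPT. The *unweighted* case $w=\mathbf 1$ is the $R^2$ objective of [3].

We assume that there is a positive vector $\pi$ with $\pi^T\mathbf P=\pi^T$. This holds for strongly connected graphs, and for undirected graphs with $\pi=d$. Define
$$\tau=\frac{\min_i\pi_i/w_i}{\max_i\pi_i/w_i}.$$
Thus $\tau=1$ if $w=\pi$. For the unweighted objective on an undirected graph, $\tau=d_{\min}/d_{\max}$.

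Put $\mu_i=\alpha_i\pi_i/(1-\alpha_i)$ and $\mathbf H=\mathtt{dg}(\pi+\mu)-\mathtt{dg}(\pi)\mathbf P$. Then $\mathbf F=\mathbf H^{-1}\mathtt{dg}(\mu)$, so
$$\mathcal E_S=\{u:(\mathbf Hu)_i=0\text{ for all }i\notin S\}.\tag{1}$$
The off-diagonal entries of $\mathbf H$ are nonpositive, $\mathbf H\mathbf 1=\mathbf H^T\mathbf 1=\mu$, and
$$v^T\mathbf Hv=\sum_i\mu_iv_i^2+\frac12\sum_{i,j}\pi_i\mathbf P_{ij}(v_i-v_j)^2\ \ge\ \sum_i\mu_iv_i^2.\tag{2}$$

We will use a standard consequence of the Neumann series: a square matrix with nonpositive off-diagonal entries and positive row sums has an entrywise nonnegative inverse. The same then holds for its principal submatrices.

## 4. SEED RECOVERY

Forward Regression starts from the empty set and adds, $k$ times, the node that increases $f$ the most. Its known guarantee is the following.

**THEOREM 1 (DAS ET AL. [3]).** *For the unweighted objective on an undirected regular graph with uniform $\alpha$, Forward Regression returns a set of value at least $(1-e^{-\alpha^2/4})\,\mathrm{OPT}$.*

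The proof in [3] in fact gives the exponent $\alpha^2/(2-\alpha)^2$. No analysis of this algorithm can improve the order.

**PROPOSITION 1.** *For every $\alpha\in(0,1)$, there is an instance as in Theorem 1 on which Forward Regression attains at most $\alpha^2\,\mathrm{OPT}$.*

PROOF. Take three disjoint edges and $k=2$. On each edge, the columns of $\mathbf F$ are proportional to $(1,1-\alpha)$ and $(1-\alpha,1)$. Let $y=(1,-1)$ on the first edge. On each other edge, let $y$ be a multiple of one column, with squared norm $\alpha^2$. A single node of the first edge explains squared norm $\alpha^2/(1+(1-\alpha)^2)<\alpha^2$. Forward Regression therefore picks one node from each other edge and explains $2\alpha^2$. The two nodes of the first edge explain $2$. □

### 4.1 Pair Regression

Our algorithm, PairRegression, performs the following steps from every starting set $B$ with $|B|\le\min(3,k)$, and returns the best set found.

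1. While $|B|\le k-2$, add to $B$ a set $J\subseteq V\setminus B$ of one or two nodes that maximizes $(f(B\cup J)-f(B))/|J|$.
2. If $|B|=k-1$, add the best single node.

We maintain the Gram matrix of $y$ and the columns of $\mathbf F$ after projecting out $\mathcal E_B$. Adding a node is a rank-one update, and each candidate $J$ is evaluated in constant time. After $O(n^3)$ preprocessing, each starting set takes $O(kn^2)$ arithmetic operations.

### 4.2 Analysis

Fix disjoint sets $B$ and $T\ne\emptyset$. Let $U=B\cup T$ and $O=V\setminus U$. Eliminating the nodes of $O$ gives the Schur complement
$$\mathbf H'=\mathbf H_{UU}-\mathbf H_{UO}\mathbf H_{OO}^{-1}\mathbf H_{OU}.$$
By (1), every vector on $U$ extends uniquely to some $v\in\mathcal E_U$, and this extension satisfies $(\mathbf Hv)_U=\mathbf H'v_U$.

We view $\mathbf H'$ as a network on $U$ and an extra ground node $0$. For distinct $i,j\in U$, put $c_{ij}=-\mathbf H'_{ij}$. Let $c_{j0}$ and $c_{0j}$ be the $j$-th row sum and the $j$-th column sum of $\mathbf H'$.

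**LEMMA 1.** *All $c_{ij}$ are nonnegative. For $j\in U$, we have $c_{j0},c_{0j}\ge\mu_j$ and*
$$\sum_{i\in (U\cup\{0\})\setminus\{j\}}c_{ij}=\mathbf H'_{jj}\le\pi_j+\mu_j .$$

PROOF. The matrix $\mathbf H_{UO}\mathbf H_{OO}^{-1}\mathbf H_{OU}$ is entrywise nonnegative. This gives the signs of the off-diagonal entries and the bound on $\mathbf H'_{jj}$. From $\mathbf H\mathbf 1=\mu$ we get $\mathbf H'\mathbf 1=\mu_U-\mathbf H_{UO}\mathbf H_{OO}^{-1}\mu_O\ge\mu_U$. The same computation applies to $\mathbf H^T$. The equality is the definition of $c_{0j}$. □

An *arc* is an ordered pair $(i,j)$ of distinct elements of $U\cup\{0\}$ for which $J_{ij}=\{i,j\}\cap T$ is nonempty. Let $\chi_{ij}\in\mathbb R^T$ be the restriction of $e_i-e_j$ to $T$, and define
$$\mathbf K=\mathbf H'_{TT},\qquad R_{ij}=\chi_{ij}^T\mathbf K^{-1}\chi_{ij}.$$
In an undirected graph, $R_{ij}$ is the effective resistance between $i$ and $j$ when $B$ is grounded.

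**LEMMA 2.** *Every $R_{ij}$ is positive. For $j\in T$, we have $1/R_{0j}\le\pi_j+\mu_j$ and $c_{0j}R_{0j}\le1$. Moreover,*
$$\sum_{\text{arcs }(i,j),\ j\ne0}|J_{ij}|\,c_{ij}R_{ij}\le(4-3\alpha)|T|.\tag{3}$$

PROOF. Let $j\in T$ and $x=\mathbf K^{-1}e_j\ge0$, so that $R_{0j}=R_{j0}=x_j$. Then $1=(\mathbf Kx)_j\le(\pi_j+\mu_j)x_j$. The column sums of $\mathbf K$ are at least those of $\mathbf H'$, so $1=\mathbf 1^T\mathbf Kx\ge c_{0j}x_j$. Since $\mu_j/(\pi_j+\mu_j)=\alpha_j$, we also obtain
$$c_{0j}R_{0j}\ge\alpha,\qquad c_{j0}R_{j0}\ge\alpha.\tag{4}$$

Comparing entries shows that
$$\mathbf K_s:=\tfrac12(\mathbf K+\mathbf K^T)=\tfrac12\sum_{\text{arcs}}c_{ij}\chi_{ij}\chi_{ij}^T,$$
which is positive definite. For an arc, let $x=\mathbf K^{-1}\chi_{ij}$. Then $R_{ij}=\chi_{ij}^Tx=x^T\mathbf K_sx>0$. Cauchy-Schwarz gives $R_{ij}^2\le(\chi_{ij}^T\mathbf K_s^{-1}\chi_{ij})R_{ij}$. Hence
$$\sum_{\text{arcs}}c_{ij}R_{ij}\le\sum_{\text{arcs}}c_{ij}\chi_{ij}^T\mathbf K_s^{-1}\chi_{ij}=2\,\mathrm{tr}(\mathbf K_s^{-1}\mathbf K_s)=2|T|.$$
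In (3), each arc has coefficient at most 2, the arcs $(0,j)$ have coefficient 1, and the arcs $(j,0)$ are absent. The bound now follows from (4). □

Define
$$\gamma=\begin{cases}\dfrac{\tau\alpha}{4-3\alpha}&\text{if all }\alpha_i\text{ equal }\alpha,\\[2ex]\dfrac{\tau\alpha}{(2-\alpha)(4-3\alpha)}&\text{otherwise.}\end{cases}\tag{5}$$
The next lemma is the main step.

**LEMMA 3.** *There is a set $J\subseteq T$ of one or two nodes with*
$$\frac{f(B\cup J)-f(B)}{|J|}\ \ge\ \gamma\cdot\frac{f(B\cup T)-f(B)}{|T|}.$$

PROOF. Scale $y$ so that $\|y\|=1$, and scale $\pi$ so that $\tau w_i\le\pi_i\le w_i$. With $m=\tau\alpha/(1-\alpha)$, we have $\mu_i\ge mw_i$. Let $\theta$ be the largest value of the left-hand side over the allowed $J$. Let $\Delta=f(U)-f(B)$, which we may assume to be positive.

Put $r=y-\Pi_By$ and $b=\mathbf H^{-T}\mathtt{dg}(w)r$, so that $\langle r,v\rangle=b^T\mathbf Hv$ for every $v$. Since $r$ is orthogonal to $\mathcal E_B$, the vector $b$ vanishes on $B$. Set $b_0=0$. For every $J$ we have $\|\Pi_{B\cup J}r\|^2=f(B\cup J)-f(B)$.

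*A test vector for each arc.* Let $v_{ij}\in\mathcal E_U$ equal $\mathbf K^{-1}\chi_{ij}$ on $T$ and zero on $B$. Then $(\mathbf Hv_{ij})_T=\chi_{ij}$. It follows that
$$v_{ij}\in\mathcal E_{B\cup J_{ij}},\qquad\langle r,v_{ij}\rangle=b_i-b_j,\qquad v_{ij}^T\mathbf Hv_{ij}=R_{ij}.$$
The definition of $\theta$ and inequality (2) give
$$|b_i-b_j|\le\sqrt{\theta|J_{ij}|}\;\|v_{ij}\|,\qquad\|v_{ij}\|^2\le R_{ij}/m.\tag{6}$$

*The joint gain as a sum over arcs.* Let $u=\Pi_Ur$, so that $\Delta=\|u\|^2=\langle r,u\rangle$. By Lemma 1, and since $b$ vanishes on $B\cup\{0\}$,
$$\Delta=b_U^T\mathbf H'u_U=\sum_{\text{arcs }(i,j),\ j\neq0}c_{ij}(b_j-b_i)u_j .$$
We apply (6), Cauchy-Schwarz and (3) to obtain
$$\Delta^2\le\theta(4-3\alpha)|T|\sum_{j\in U}Q_ju_j^2,\qquad\text{where } Q_j=\sum_{i:\,(i,j)\text{ an arc}}\frac{c_{ij}\|v_{ij}\|^2}{R_{ij}}.\tag{7}$$

*Bounding $Q_j$.* If all parameters are equal, then (6) and Lemma 1 give $Q_j\le(\pi_j+\mu_j)/m\le w_j/(\tau\alpha)$.

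In general, the arcs with $i\ne0$ contribute at most $(\mathbf H'_{jj}-c_{0j})/m\le\pi_j/m$. If $j\in T$, there is also the arc $(0,j)$. Write $v=v_{0j}$ and $R=R_{0j}=|v_j|$. By (2),
$$R\ge\mu_jR^2+m(\|v\|^2-w_jR^2).$$
Lemma 2 gives $R-\mu_jR^2\le\pi_jR^2$, so $\|v\|^2\le R^2(w_j+\pi_j/m)$. As $c_{0j}R\le1$, this arc contributes at most $w_j+\pi_j/m$. Thus $Q_j\le w_j(1+2/m)\le w_j(2-\alpha)/(\tau\alpha)$.

In both cases $(4-3\alpha)Q_j\le w_j/\gamma$. So (7) yields $\Delta^2\le\theta|T|\Delta/\gamma$, as required. □

Iterating Lemma 3 gives our main result.

**THEOREM 2.** *Suppose that $\mathbf P$ has a positive stationary vector, and let $\gamma$ be as in (5). For every $k$, PairRegression returns $k$ nodes of value at least $(1-e^{-\gamma})\,\mathrm{OPT}$. In particular, for the unweighted objective on an undirected regular graph with uniform $\alpha$, its output $S$ satisfies*
$$f(S)\ \ge\ \Big[1-\exp\Big(-\frac{\alpha}{4-3\alpha}\Big)\Big]\cdot\max_{|S'|=k}f(S').$$

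PROOF. Let $S^*$ be optimal. If $k\le4$, one starting set consists of $k-1$ nodes of $S^*$, and the output is optimal. So let $k\ge5$. Write $\delta(B)=\max\{\mathrm{OPT}-f(B),0\}$. If $\delta(B)>0$, then Lemma 3 with $T=S^*\setminus B$ provides a set $J\subseteq S^*\setminus B$ of one or two nodes with
$$\delta(B\cup J)\le\exp\big(-\gamma|J|/|S^*\setminus B|\big)\,\delta(B).\tag{8}$$

Applying this once or twice from the empty set gives $B_0\subseteq S^*$ of size $s\in\{2,3\}$ with $\delta(B_0)\le e^{-\gamma s/k}\,\mathrm{OPT}$. (If $\delta$ vanishes after one node, add any other node of $S^*$.)

Consider the run that starts from $B_0$. Throughout it, $|S^*\setminus B|\le k-s$. Step 1 maximizes the gain per node, so by Lemma 3 each set $J$ that it adds multiplies $\delta$ by at most $e^{-\gamma|J|/(k-s)}$. It adds at least $k-s-1$ nodes in total. The final value of $\delta$ is therefore at most
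$$\exp\Big(-\gamma\Big(\frac sk+1-\frac1{k-s}\Big)\Big)\mathrm{OPT}\le e^{-\gamma}\,\mathrm{OPT},$$
because $s(k-s)\ge k$. □

For every $\alpha<1$, the exponent $\alpha/(4-3\alpha)$ exceeds the sharpened exponent $\alpha^2/(2-\alpha)^2$ of Theorem 1, since $(2-\alpha)^2-\alpha(4-3\alpha)=4(1-\alpha)^2$.

The enumeration of starting sets only compensates for the last node. By the same recursion, the single run from $B=\emptyset$ has ratio $1-e^{-\gamma(1-1/k)}$, and it takes $O(n^3)$ operations. If Step 1 is continued past the budget, it reaches $(1-\varepsilon)\mathrm{OPT}$ with at most $(k/\gamma)\ln(1/\varepsilon)+2$ nodes.

## 5. HARDNESS OF SEED RECOVERY

In this section, graphs are simple and undirected, the objective is unweighted, and all nodes have the same rational parameter $\alpha\le1/2$. All implied constants are absolute. We reduce from bounded three-dimensional matching.

**THEOREM 3 (PETRANK [15]; in this form, [13, Theorem 2.2]).** *There is an $\epsilon>0$ for which the following is NP-hard. Given a family of triples on a set $X$ of $3\nu$ elements, with each element in at most three triples, distinguish between:*

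- *YES: there are $\nu$ pairwise disjoint triples;*
- *NO: any collection of pairwise disjoint triples has size at most $(1-\epsilon)\nu$.*

We also use explicit expanders [5, Lemma 2.1]. There are constants $d_0$ and $h>0$ such that, on any number of vertices, one can construct in polynomial time a $d_0$-regular multigraph in which every set $W$ of at most half the vertices has at least $h|W|$ outgoing edges.

### 5.1 A Sparse Linear System

**LEMMA 4.** *There is a constant $D\ge3$ with the following property. From an instance of Theorem 3 one can construct, in polynomial time, a 0/1 matrix $\mathbf M$ with $O(\nu)$ rows and columns and a 0/1 vector $\beta$ with $\Theta(\nu)$ ones. Each column of $\mathbf M$ has $D$ ones, each row has 2, 4, 6 or 8 ones, and the row-column incidence graph is connected. With $k=8\nu$:*

- *In the YES case, some vector $\xi$ with entries in $\{0,\pm1\}$ has $\|\xi\|_0=k$, $\mathbf M\xi=0$ and $\beta^T\xi=3\nu$.*
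- *In the NO case, every real $\xi$ with $\|\xi\|_0\le k$ satisfies $|\beta^T\xi|=O(\|\mathbf M\xi\|_1)$.*

PROOF. Let $\Gamma$ be the adjacency matrix of an expander on $X$. Introduce variables $t_a,t'_a$ for each element $a$, and $s_e,s'_e$ for each triple $e$. For each $a$, take as rows $d_0$ copies of each of the forms
$$t_a+\sum_{e\ni a}s_e,\qquad t'_a+\sum_{e\ni a}s'_e,\qquad t_a+t'_a.$$
For each ordered pair $(a,b)$, also take $\Gamma_{ab}$ copies of $t_a+t'_b$. Every variable occurs in $D=3d_0$ rows, and the incidence graph is connected. Define $\beta$ by $\beta^T\xi=\sum_at_a$.

In the YES case, set $t=1$ and $t'=-1$. Set $s_e=-1$ and $s'_e=1$ on the matching, and zero elsewhere.

In the NO case, let $E=\|\mathbf M\xi\|_1$ and let $\lambda$ be a median of the $t_a$. Since $|t_a-t_b|\le|t_a+t'_b|+|t_b+t'_b|$, we have $\sum_{a,b}\Gamma_{ab}|t_a-t_b|\le E$. Applying expansion to the level sets on each side of $\lambda$ and integrating gives $\sum_a|t_a-\lambda|\le E/h$. With $C_1=1+2/h$, it follows that
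$$\sum_a\big(|t_a-\lambda|+|t'_a+\lambda|\big)\le C_1E.\tag{9}$$
So $|\beta^T\xi|\le3\nu|\lambda|+C_1E$, and it suffices to prove $\nu|\lambda|=O(E)$.

Assume $\lambda\ne0$, and put $\zeta=(C_1+1)E/|\lambda|$. By (9), at most $\zeta$ of the $6\nu$ variables $t_a,t'_a$ vanish. Hence one of $s,s'$ has at most $\nu+\zeta$ nonzero entries. Say it is $s$, the other case being symmetric. If an element $a$ lies in no triple of the support of $s$, its first form equals $t_a$. Summing $|\lambda|\le|t_a|+|t_a-\lambda|$ shows that there are at most $\zeta$ such elements.

List the triples of the support in any order, and let $p$ of them cover three new elements each. These $p$ triples are pairwise disjoint. Counting covered elements gives $3\nu-\zeta\le p+2(\nu+\zeta)$. Since $p\le(1-\epsilon)\nu$, we get $\zeta\ge\epsilon\nu/3$, as needed.

Finally, duplicate every column, together with its entry of $\beta$, to make the row sums even. Adding the values of the two copies of each variable does not enlarge the support, so both conclusions persist. □

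We identify a row $c$ with the set of variables that occur in it.

### 5.2 The Social Network

Let $q=2\lceil\alpha^{-1/2}\rceil$, $d=(D+2)q$ and $\ell=d+1-D$. The graph has two kinds of parts.

*Gadgets.* The gadget of a variable $x$ has a *hub* $h_x$ and $q$ *cells* $K_{x,1},\dots,K_{x,q}$. A cell is a clique on nodes numbered $1,\dots,\ell$, with the edge between nodes 1 and 2 removed. These two nodes, the *gates*, are joined to $h_x$.

*Traps.* Each row $c$ has the following *check nodes*:

- $(c,0,p)$ for $1\le p\le q$, joined to $h_x$ for every $x\in c$;
- $(c,j,p)$ for $1\le j\le q$ and $1\le p\le\ell$, joined to node $p$ of $K_{x,j}$ for every $x\in c$.

Every check node of $c$ has its own *reservoir*. This is a clique on $d+1$ new nodes, from which we remove a matching that covers $d-|c|$ nodes. The covered nodes are joined to the check node. A check node together with its reservoir is a *trap*.

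The graph is simple, connected and $d$-regular, and it has $O(\nu d^3)$ nodes. Taking $\pi=d\mathbf 1$, we have
$$\mathbf H=(d+\mu)\mathbf I-\mathbf A,\qquad\mu=\frac{\alpha d}{1-\alpha}=O(1/d),\qquad d^2=\Theta(1/\alpha).$$

The idea is that a hub controls $\Theta(d^2)$ cell nodes. Unless the seeded opinions cancel at the check nodes, however, they also spread through the reservoirs, where the observed opinions will be zero.

Write $u(W)=\sum_{i\in W}u_i$. If $z=\mathbf Hu$ and $K$ is a cell of $x$, then
$$z(K)=(D+\mu)u(K)-2u_{h_x}+u(\text{gates of }K)-u(\text{check nodes adjacent to }K),\tag{10}$$
$$z_{h_x}=(d+\mu)u_{h_x}-u(\text{gates of }x)-u(\text{check nodes adjacent to }h_x).\tag{11}$$

Let $\phi=2q/(d+\mu)$, so that $\phi=\Theta(1)$ and $\phi\le1$. Define $g$ to be $\phi\beta_x$ at $h_x$, $\beta_x$ on the cells of $x$, and zero on the traps. The observed opinions are $y=\mathbf Hg$, and the budget is $k=8\nu$.

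The vector $y$ vanishes on hubs and reservoirs. It is $O(1)$ on check nodes and cells, and it is at least $D$ on the cells of $x$ when $\beta_x=1$. Hence
$$\|y\|^2=\Theta(\nu d^2).\tag{12}$$
For any $u$, with $z=\mathbf Hu$, symmetry of $\mathbf H$ gives
$$y^Tu=\beta^TZ,\qquad\text{where } Z_x=\phi z_{h_x}+\sum_{j=1}^qz(K_{x,j}).\tag{13}$$

### 5.3 Analysis

**LEMMA 5.** *In the YES case, $\mathrm{OPT}=\Omega(1)$.*

PROOF. Let $\psi_x$ be the vector supported on the gadget of $x$ that equals 1 at $h_x$ and satisfies $\mathbf H\psi_x=0$ on the cells. On a cell $K$, it is $\mathbf H_{KK}^{-1}$ applied to the indicator of the gates. It is therefore nonnegative, and it has the same profile in every gadget.

By (10), $\psi_x(K)\le2$. The equation at a node $i\in K$ gives $(d+\mu)(\psi_x)_i\le\psi_x(K)+1\le3$. Thus $\|\psi_x\|^2\le1+9q\ell/d^2\le10$. By (11), $\eta:=(\mathbf H\psi_x)_{h_x}\ge d-6q/d\ge d-2$.

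Take $\xi$ from Lemma 4 and put $u=\sum_x\xi_x\psi_x$. At a check node of row $c$, the value of $\mathbf Hu$ is a multiple of $\sum_{x\in c}\xi_x=0$. Consequently $\mathbf Hu=\eta\sum_x\xi_xe_{h_x}$, which has $k$ nonzero entries. By (13), $y^Tu=3\nu\phi\eta=\Omega(\nu d)$. Also $\|u\|^2\le10k$. The claim follows from (1) and (12). □

Now fix any set $S$ of $k$ seeds and any $u\in\mathcal E_S$, and let $z=\mathbf Hu$. For a check node $a$, let $o_a$ be the sum of $u$ over the neighbors of $a$ in gadgets.

**LEMMA 6.** *If a trap $W$ with check node $a$ contains no seed, then $|u_a|+|o_a|=O(\|u_W\|/\sqrt d)$.*

PROOF. Let $c$ be the row of $a$. Summing the equations $z_i=0$ over the reservoir gives
$$(d-|c|)\,u_a=u(\text{reservoir neighbors of }a)+\mu\,u(W\setminus\{a\}).$$
The right-hand side is $O(\sqrt d\,\|u_W\|)$, which bounds $u_a$. Summing over all of $W$ gives $o_a=|c|u_a+\mu\,u(W)$. This bounds $o_a$, because $\mu=O(1/d)$. □

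For a row $c$, let $V_c$ consist of the gadgets of its variables and all traps adjacent to those gadgets. Every node belongs to at most $8D$ of the sets $V_c$.

**LEMMA 7.** *For every row $c$,*
$$|(\mathbf MZ)_c|=O\Big(\sqrt{1+|S\cap V_c|}\;\|u_{V_c}\|\Big).$$

PROOF. Write $s=|S\cap V_c|$, $N=\|u_{V_c}\|$ and $Y=\sum_{x\in c}u_{h_x}$. Partition $V_c$ into layers. Layer 0 consists of the hubs and their adjacent traps. For $1\le j\le q$, layer $j$ consists of the cells $K_{x,j}$ with $x\in c$ and their adjacent traps. Let $s_j$ be the number of seeds in layer $j$, let $N_j$ be the norm of $u$ on it, and put $E_j=\sqrt{1+s_j}\,N_j$. We first prove three estimates.

*(a) The sum of $|u_a|$ over the check nodes of layer $j$ is $O(E_j)$.* The layer has $O(d)$ traps. By Lemma 6 and Cauchy-Schwarz, those without seeds contribute $O(N_j)$. There are at most $s_j$ others, and they contribute at most $\sqrt{s_j}N_j$.

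*(b) For $j\ge1$, $\sum_{x\in c}u(K_{x,j})=O(E_j)$.* This sum equals $\sum_po_{(c,j,p)}$. Traps without seeds again contribute $O(N_j)$. The remaining terms involve at most $8s_j$ distinct nodes of the layer.

*(c) The sum of $|u_i|$ over all gates in $V_c$ is $O(\sqrt{1+s}\,N)$.* Seeded gates contribute at most $\sqrt sN$. An unseeded gate $i$ of layer $j$ has $z_i=0$, and all its neighbors except the hub lie in that layer. So $d|u_i|\le N+\sqrt dN_j$. There are at most 16 gates in each layer and $q\le d$, so unseeded gates contribute $O(N)$.

Now sum (10) and (11) over $x\in c$. In (10) we use (a), (b) and the bound $N_j$ for each gate. In (11) we use (a) and (c). This gives
$$\sum_{x\in c}z(K_{x,j})=-2Y+O(E_j),\qquad\phi\sum_{x\in c}z_{h_x}=2qY+O(\sqrt{1+s}\,N).$$
The first sum is exactly zero when $s_j=0$. Let $I\subseteq\{1,\dots,q\}$ be any set containing all $j\ge 1$ with $s_j>0$. Since $\sum_{j\in I}E_j\le\sqrt{|I|+s}\,N$, we obtain
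$$(\mathbf MZ)_c=2(q-|I|)\,Y+O\big(\sqrt{1+s+|I|}\;N\big).\tag{14}$$

If $s\ge q/2$, take $I=\{1,\dots,q\}$. The first term of (14) vanishes and $|I|\le2s$, which proves the lemma.

If $s<q/2$, take $I=\{j\ge1:s_j>0\}$, so that $|I|\le s$. At least $q/2$ of the check nodes $a=(c,0,p)$ lie in traps without seeds, and each of them has $o_a=Y$. Squaring Lemma 6 and summing over these traps gives $qY^2=O(N^2/d)$. Hence $q|Y|=O(N)$, and (14) again proves the lemma. □

Combining these lemmas gives the matching hardness result.

**THEOREM 4.** *There are absolute constants $c_0,C_0,\alpha_0>0$ such that, for every fixed rational $\alpha\in(0,\alpha_0]$, it is NP-hard to distinguish $\mathrm{OPT}\ge c_0$ from $\mathrm{OPT}\le C_0\alpha$. This holds for the unweighted objective on connected simple undirected regular graphs with uniform parameter $\alpha$. Consequently, there is an absolute constant $C$ such that, unless P = NP, no polynomial-time algorithm has ratio $C\alpha$ on these instances, for any fixed rational $\alpha\in(0,1)$.*

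PROOF. The YES case is Lemma 5. In the NO case, $z$ is supported on $S$, so $\|Z\|_0\le k$. By (13), Lemma 4, Lemma 7 and Cauchy-Schwarz,
$$|y^Tu|=O(\|\mathbf MZ\|_1)=O\bigg(\Big(\sum_c(1+|S\cap V_c|)\Big)^{1/2}\Big(\sum_c\|u_{V_c}\|^2\Big)^{1/2}\bigg)=O(\sqrt\nu\,\|u\|).$$
By (12), $f(S)=O(1/d^2)=O(\alpha)$. This determines $c_0$ and $C_0$, and we choose $\alpha_0<\min\{1/2,c_0/C_0\}$.

For the last statement, take $C>1/\alpha_0$. If $\alpha\le\alpha_0$, an algorithm with ratio $C\alpha$ returns a set of value greater than $C_0\alpha$ exactly in the YES case. If $\alpha>\alpha_0$, then $C\alpha>1$. □

### 5.4 Irregular Graphs

The same linear system shows that the factor $\tau$ in Theorem 2 cannot be removed.

**THEOREM 5.** *There is an absolute constant $C$ with the following property. Fix a rational $\alpha\in(0,1/2]$ and $\tau_0\in(0,1]$. Unless P = NP, no polynomial-time algorithm has ratio $C\tau_0$ for the unweighted objective on undirected graphs with uniform parameter $\alpha$ and $d_{\min}/d_{\max}\ge\tau_0$.*

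PROOF. Let $Q=\lfloor2/(D\tau_0)\rfloor$. We may assume $Q\ge3$, since otherwise $C\tau_0>1$ for large $C$. Create a node for each variable and $Q$ copies of each row, and join each copy to the variables of its row. All degrees lie between 2 and $DQ$, so $d_{\min}/d_{\max}\ge\tau_0$. Put $\mathbf L=\mathbf I-(1-\alpha)\mathbf P=\alpha\mathbf F^{-1}$. Let $k=8\nu$ and $y=\mathbf L^T\beta$, where $\beta$ is extended by zero.

In the YES case, let $u$ be $\xi$ extended by zero. Then $\mathbf Lu=u$ has $k$ nonzero entries, and $(y^Tu)^2/\|u\|^2=9\nu/8$.

In the NO case, take $|S|=k$ and $u\in\mathcal E_S$. Let $u'$ be the restriction of $u$ to the variable nodes, and let $\bar u_x$ be the average of $u$ over the neighbors of $x$. Then $Z=u'-(1-\alpha)\bar u$ is the restriction of $\mathbf Lu$ to the variable nodes. So $\|Z\|_0\le k$ and $y^Tu=\beta^TZ$.

Let $\sigma=Q^{-1}\sum_a|u_a|$, where $a$ ranges over all row copies. Then $\sigma=O(\sqrt{\nu/Q}\,\|u\|)$ and $\|\mathbf M\bar u\|_1\le8\sigma$. An unseeded copy $a$ of row $c$ satisfies $|(\mathbf Mu')_c|=|c||u_a|/(1-\alpha)\le16|u_a|$. Hence the rows with at least $Q/2$ unseeded copies contribute at most $32\sigma$ to $\|\mathbf Mu'\|_1$. There are at most $2k/Q$ other rows, and they contribute at most $\sqrt{2k/Q}\,\|\mathbf Mu'\|=O(\sqrt{\nu/Q}\,\|u\|)$.

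Lemma 4 now gives $(y^Tu)^2/\|u\|^2=O(\nu/Q)$. The two cases differ by a factor of $\Omega(Q)=\Omega(1/\tau_0)$. □

## 6. CONCLUSIONS

On undirected regular graphs with uniform conformity $\alpha$, the best polynomial-time ratio for SeedRecovery is $\Theta(\alpha)$ unless P = NP, while the worst-case ratio of Forward Regression is $\Theta(\alpha^2)$. Allowing the greedy rule to select pairs is enough to reach the optimal order.

We have not determined the best constant. For irregular graphs, Theorems 4 and 5 treat the factors $\alpha$ and $d_{\min}/d_{\max}$ separately, and we do not know whether their product is always necessary. The regular graphs of Theorem 4 have degree $\Theta(\alpha^{-1/2})$, which leaves open whether a better ratio is possible when the degree is an absolute constant.
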